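\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\usepackage[shortlabels]{enumitem}
\setkomafont{disposition}{\rmfamily\bfseries}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large Minimax Extreme Quantile Estimation with Erroneous Observations:\\
Exact Constants and the Limits of the Moment Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract:}
Pere, Ilmonen and Viitasaari showed that relative errors of size $h_n$ in the top $k+1$ order statistics move the moment estimator of the extreme value index $\gamma$ by $O_\PP(z_n)$, where $z_n=h_nU(n/k)/a(n/k)\to0$. We determine how far any estimator can improve on this when only the size of the errors is restricted. We consider positive variables under a second-order condition with $\rho<0$. When the errors dominate both the sampling error and the bias, we find the exact local asymptotic minimax error for $\gamma$, and for quantiles with $np=O(1)$ and $\ln(k/(np))=O(\ln k)$. For $\gamma<0$ the order $z_n$ is optimal and the constant is $2e\gamma^2$. For $\gamma\geq0$ the moment estimator loses an unbounded logarithmic factor. The bounds are attained without knowledge of $h_n$ or $\gamma$. As an application, we obtain minimax rates over Hall-type classes. There, errors of size $n^{-1/2}$ leave the optimal rate unchanged if and only if $\gamma\geq-1/2$.

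\smallskip
\noindent\textbf{Keywords:} Approximation error, Minimax lower bound, Extreme quantile estimation, Pickands estimator

\noindent\textbf{AMS subject classification:} 62G32, 62C20

\section{Introduction}

The tail of a distribution in a maximum domain of attraction is approximately generalized Pareto. Its shape $\gamma\in\RR$, the extreme value index, is estimated from the $k$ largest of $n$ observations, and the fitted tail is then extrapolated to extreme quantiles. A general reference is \cite{dHF}.

Often the observations are themselves approximations, such as residuals, discretized norms or estimated Mahalanobis distances. Their errors may depend on the whole sample, and a bound on their size may be all that is known. Pere, Ilmonen and Viitasaari \cite{PIV} assume that the top order statistics have relative errors of order $h_n$. They prove that the moment estimator \cite{DEdH} then changes by $O_\PP(z_n)$, where $z_n=h_nU(n/k)/a(n/k)\to0$ is the error measured in units of the tail scale. Thus its limit law survives if $\sqrt k z_n\to0$. For $h_n=n^{-1/2}$, this leads them to the restriction $\gamma>-1/2$.

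We ask which of these limitations belong to the moment estimator and which are shared by all estimators. Related work is of three kinds. First, sufficient conditions for errors to be negligible are given in \cite{KK,PAGIV,VLVI}, mostly for heavy tails. The conditions in \cite{Morozov} are sharp, but they concern the limit laws of particular order statistics. Second, minimax rates for error-free samples were found in \cite{HW,Drees98}, and sharp risk bounds in \cite{Drees01}. Third, lower bounds are available for other error models. Endpoint estimation under independent additive errors is treated in \cite{GT}, identifiability of a bounded tail under a non-vanishing measurement kernel in \cite{Qi}, and location and regression problems under Wasserstein perturbations in \cite{CD}. We know of no earlier bound over all estimators in the error model of \cite{PIV}.

Our main results, Theorems~\ref{thm:upper} and~\ref{thm:lower}, concern the regime in which $z_n\to0$, $\sqrt kz_n\to\infty$, and the second-order bias (with $\rho<0$) is $o(z_n)$. Put $L_n=\ln(kz_n^2)$ and $\eta_n=a(n/k)/U(n/k)$. The local minimax error for $\gamma$ is asymptotic to
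\[
\frac{2\gamma z_n}{L_n}\quad(\gamma>0),\qquad
\frac{4\left(1+\sqrt{1+\eta_nL_n}\right)^2z_n}{L_n^2}\quad(\gamma=0),\qquad
2e\gamma^2z_n\quad(\gamma<0).
\]
We also find the exact minimax error for quantiles at most polynomially far beyond the sample. One procedure attains all these constants, and it uses neither $h_n$ nor $\gamma$. Theorem~\ref{thm:limit} shows that, when the bias is negligible, no estimator can weaken the condition $\sqrt kz_n\to0$ for a locally uniform limit law. Theorem~\ref{thm:hall} optimizes over $k$ in Hall-type classes, and $\gamma=-1/2$ appears there as an information-theoretic boundary.

Several ingredients are classical. Fitting a tail through three order statistics goes back to Pickands \cite{Pickands}, with general spacings in \cite{Yun}. For $\gamma>0$, widely separated order statistics were used in \cite{dHR}. The match between the upper and lower bounds follows the principle of optimal recovery, see \cite{Donoho}, and our adaptation step is a variant of Lepski's method \cite{Lepski}.

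Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:main} states the main results, and Section~\ref{sec:hall} treats Hall-type classes. The proofs are in the Appendix.

\section{Notations and Preliminaries}\label{sec:prelim}

All true observations are almost surely positive. For a distribution $F$, let $U(t)=F^\leftarrow(1-1/t)$, $t>1$. We write $\gamma_+=\max\{\gamma,0\}$, $\gamma_-=\min\{\gamma,0\}$, and $\|P-Q\|=\sup_B|P(B)-Q(B)|$. The relation $x_n\asymp y_n$ means that $x_n/y_n$ is bounded away from zero and infinity. Set
\[
\phi_g(u)=\int_0^ue^{gx}\,\mathrm dx,\qquad q_g(t)=\int_1^ts^{g-1}\ln s\,\mathrm ds .
\]
Then $F$ is in the domain of attraction $\mathcal D(G_\gamma)$ if and only if $(U(te^u)-U(t))/a(t)\to\phi_\gamma(u)$ for all $u$ as $t\to\infty$, with some positive function $a$. For $\rho<0$ we write $U\in2ERV_{\gamma,\rho}$ if, for some function $A\to0$ of constant sign,
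\[
\lim_{t\to\infty}\frac1{A(t)}\left(\frac{U(te^u)-U(t)}{a(t)}-\phi_\gamma(u)\right)=\frac{\phi_{\gamma+\rho}(u)-\phi_\gamma(u)}\rho,\qquad u\in\RR .
\]

Minimax statements require the distribution to vary with $n$. Let $\bm Y=(Y_1,\dots,Y_n)$ be i.i.d.\ from $F_n\in\mathcal D(G_{\gamma_n})$, with tail quantile function $U_n$ and order statistics $\bm Y_{1,n}\leq\dots\leq\bm Y_{n,n}$. Only an approximation $\hat{\bm Y}$ is observed. The targets are $\gamma_n$ and $x_p=U_n(1/p)$. Put
\[
V_n(u)=U_n(e^un/k),\qquad d_n=k/(np),\qquad D_n=\ln d_n .
\]
We use the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $k=k_n\to\infty$ and $k/n\to0$.
\item\label{A2} There are $a_n,b_n>0$ and $0\leq\beta_n\to0$ such that $y_n(u)=b_n+a_n\phi_{\gamma_n}(u)$ satisfies
\[
y_n(u-\beta_n)\leq V_n(u)\leq y_n(u+\beta_n)\quad\text{for all }u\geq-k^{-1/4}
\]
when $n$ is large. Moreover, $\gamma_n\to\gamma$ and $\eta_n=a_n/b_n\to\gamma_+$. If $\gamma=0$, then $\gamma_n\ln k\to0$.
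\item\label{A3} With probability tending to one,
$\max_{0\leq j\leq k}|\hat{\bm Y}_{n-j,n}/\bm Y_{n-j,n}-1|\leq h_n$, where $z_n=h_n/\eta_n\to0$.
\item\label{A4} $p=p_n$ satisfies $np=O(1)$ and $D_n=O(\ln k)$.
\end{enumerate}
Assumption \ref{A3} is the error condition of \cite[Theorem 1]{PIV}, with its constant made explicit. Assumption \ref{A4} matters only for quantiles, since it holds for $p=1/n$. The number $\beta_n$ measures the bias of the generalized Pareto approximation. The next lemma shows that \ref{A2} covers the usual setting of a fixed distribution.

\begin{lemma}\label{lem:2erv}
Let $F_n=F$ with $U\in2ERV_{\gamma,\rho}$ and $\rho<0$, and assume \ref{A1}. Then \ref{A2} holds with $\gamma_n=\gamma$, $a_n\sim a(n/k)$, $b_n\sim U(n/k)$ and $\beta_n=O(|A(n/k)|)$.
\end{lemma}

Finally, let $M_i=k^{-1}\sum_{j<k}\ln^i(\bm Y_{n-j,n}/\bm Y_{n-k,n})$ and $\hat\gamma_-=\frac12-\frac12M_1^2/(M_2-M_1^2)$. The moment estimators of the index and of the quantile are
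\[
\hat\gamma_M(\bm Y)=M_1+\hat\gamma_-,\qquad
\hat x_p(\bm Y)=\bm Y_{n-k,n}\left(1+M_1(1-\hat\gamma_-)\phi_{\hat\gamma_M}(D_n)\right).
\]

\section{Main Results}\label{sec:main}

For $1\leq\ell\leq D_n$, define $c_n(\ell)$ and $c_n^*(\ell)$ by the following table.
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|c|c}
 & c_n(\ell) & c_n^*(\ell)\\\hline
\gamma>0 & 2\gamma/\ell & 2D_n/\ell-1\\
\gamma=0 & \dfrac{4\left(1+\sqrt{1+\eta_n\ell}\right)^2}{\ell^2} & 1+\dfrac{c_n(\ell)D_n(D_n-\ell)}{2(1+\eta_nD_n)}\\
\gamma<0 & 2e\gamma^2 & 1
\end{array}
\]
If $z_n\to0$ and $\sqrt kz_n\to\infty$, then $L_n=\ln(kz_n^2)$ and $D_n-L_n$ both tend to infinity. The minimax errors turn out to be
\[
r_n=z_nc_n(L_n)\qquad\text{and}\qquad r_n^*=h_nc_n^*(L_n).
\]
The number $L_n$ has a simple meaning. The sampling error of the $j$th largest observation falls below its approximation error once $j$ exceeds about $z_n^{-2}$, and $L_n$ is the logarithmic length of the range $z_n^{-2}\leq j\leq k$.

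We first construct the estimators. Put $\hat y(u)=\hat{\bm Y}_{n-\lfloor ke^{-u}\rfloor,n}$ for $0\leq u\leq\ln k$. For $0<s<\ell$, the ratio $\phi_g(\ell)/\phi_g(s)$ increases strictly from $1$ to $\infty$ as $g$ runs through $\RR$. Hence, barring ties, exactly one curve $b+a\phi_g$ agrees with $\hat y$ at $0$, $s$ and $\ell$. We call it the \emph{fit at $(s,\ell)$}, with shape $g$ and scale $a$.

Let $\tilde a$ be the scale of the fit at $(1,2)$, and let $\tilde\eta=\tilde a/\hat y(0)$. For integers $1\leq\ell\leq N=\lfloor\ln k-\sqrt{\ln k}\rfloor$, set
\[
s_\ell=\min\left\{\frac{\hat y(\ell)-\hat y(0)}{\tilde a},\ \frac\ell{1+\sqrt{1+\tilde\eta\ell}}\right\},\qquad
\tau_\ell=\frac{\ell^2e^{\ell/2}}{\sqrt k}.
\]
Let $\hat\gamma_\ell$ and $\hat a_\ell$ be the shape and the scale of the fit at $(s_\ell,\ell)$, and let $\hat x_\ell$ be its value at $D_n$. Define the intervals
\[
I_\ell=\{g:|g-\hat\gamma_\ell|\leq\tau_\ell\},\qquad
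J_\ell=\{x:|x-\hat x_\ell|\leq\tau_\ell\hat a_\ell q_{\hat\gamma_\ell}(d_n)\},
\]
with $I_\ell=J_\ell=\RR$ if one of the required quantities is undefined.

Choose an integer $\ell_0\geq1$, which may depend on $n$. Start from $\hat\gamma_M(\hat{\bm Y})$, or from $0$ if this is undefined. For $\ell=\ell_0,\dots,N$ in turn, move to the nearest point of $I_\ell$, and call the result $\check\gamma$. Define $\check x_p$ in the same way from $\hat x_p(\hat{\bm Y})$ and the intervals $J_\ell$.

\begin{theorem}\label{thm:upper}
Assume \ref{A1}--\ref{A4}.
\begin{enumerate}
\item If $\sqrt kz_n\to\infty$, $\beta_n=o(z_n)$ and eventually $\ell_0\leq L_n/2$, then
\[
|\check\gamma-\gamma_n|\leq(1+o_\PP(1))\,r_n\quad\text{and}\quad
\left|\frac{\check x_p}{x_p}-1\right|\leq(1+o_\PP(1))\,r_n^* .
\]
\item If $\ell_0$ is fixed, then $\check\gamma-\gamma_n$ and $(\check x_p-x_p)/(a_nq_{\gamma_n}(d_n))$ are $O_\PP(k^{-1/2}+z_n+\beta_n)$.
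\item Suppose that $\ell_0\to\infty$, that $\sqrt k(z_n+\beta_n)=O(1)$, and that the starting values obey the bounds of Part 2. Then $\check\gamma=\hat\gamma_M(\hat{\bm Y})$ and $\check x_p=\hat x_p(\hat{\bm Y})$ with probability tending to one.
\end{enumerate}
\end{theorem}

With $\ell_0=1$, both Part 1 and Part 2 apply. With $\ell_0=\lceil\ln\ln k\rceil$, the procedure leaves the moment estimators untouched in the situation of Part 3, and the condition on $\ell_0$ in Part 1 holds once $\sqrt kz_n\geq(\ln k)^2$.

The lower bounds need only alternatives and errors of a very simple kind.

\begin{definition}
A \emph{neighbour} of $F_n$ is a sequence $F_n'$ that satisfies \ref{A2} with the same limit $\gamma$ and with $a_n'\sim a_n$, $b_n'\sim b_n$ and $\beta_n'=0$. Its index and quantile are denoted by $\gamma_n'$ and $x_p'$.

The errors are \emph{monotone of level $h_n$} if $Y_i=V_n(T_i)$ and $\hat Y_i=W_n(T_i)$, where the $T_i+\ln(n/k)$ are i.i.d.\ standard exponential and $W_n$ is a nondecreasing function with $\sup|W_n/V_n-1|\leq h_n$.
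\end{definition}

Monotone errors satisfy the bound in \ref{A3}. For continuous $F_n$ they describe a miscalibrated instrument: each observation passes through the same deterministic nondecreasing function.

\begin{theorem}\label{thm:lower}
Assume \ref{A1}, \ref{A2} with $\gamma_n=\gamma$, and \ref{A4}. Let $z_n\to0$, $\sqrt kz_n\to\infty$ and $\beta_n=o(z_n)$. For every $\lambda\in(0,1)$ there are a neighbour $F_n'$, and monotone errors of level $h_n$ for $F_n$ and for $F_n'$, such that
\[
\gamma_n'-\gamma=2\lambda r_n,\qquad x_p'/x_p-1\sim2\lambda r_n^*\to0,
\]
while the laws $P_n$ and $P_n'$ of the whole sample $\hat{\bm Y}$ satisfy $\|P_n-P_n'\|\to0$. Consequently, for every $\lambda'<\lambda$ and every estimator $\Theta_n=\Theta_n(\hat{\bm Y})$,
\begin{align*}
P_n(|\Theta_n-\gamma|>\lambda'r_n)+P_n'(|\Theta_n-\gamma_n'|>\lambda'r_n)&\geq1-o(1),\\
P_n(|\Theta_n/x_p-1|>\lambda'r_n^*)+P_n'(|\Theta_n/x_p'-1|>\lambda'r_n^*)&\geq1-o(1).
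\end{align*}
\end{theorem}

Theorem~\ref{thm:upper} applies to $F_n$ and to all its neighbours, with asymptotically the same $r_n$ and $r_n^*$. In this sense these are the exact local minimax errors. By Lemma~\ref{lem:2erv}, this holds at every fixed distribution with $U\in2ERV_{\gamma,\rho}$, $\rho<0$, provided that $A(n/k)=o(z_n)$. Since $\sqrt kr_n=e^{L_n/2}c_n(L_n)\to\infty$, no estimator is locally uniformly $\sqrt k$-consistent in this regime.

\begin{remark}
The order $z_n$ in \cite{PIV} is attained by the moment estimator. Fix $F\in\mathcal D(G_\gamma)$ and let $z_n\to0$. By \cite[Lemma 3.5.1]{dHF}, $M_1/\eta_n\to1/(1-\gamma_-)$ and $M_2/\eta_n^2\to2/((1-\gamma_-)(1-2\gamma_-))$ in probability. Multiply the $k$ largest observations by $1+h_n$. This adds $\ln(1+h_n)$ to $M_1$ and leaves $M_2-M_1^2$ unchanged, so
\[
\hat\gamma_M(\hat{\bm Y})-\hat\gamma_M(\bm Y)=\bigl(\gamma_+-(1-\gamma_-)(1-2\gamma_-)+o_\PP(1)\bigr)z_n .
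\]
The constant vanishes only for $\gamma=1$. In that case, multiply only the $\lfloor k/2\rfloor$ largest observations. Then $M_2-M_1^2$ increases by $(\ln2+o_\PP(1))h_n$, and $\hat\gamma_M$ by half as much. Both $\bm Y$ and $\hat{\bm Y}$ satisfy \ref{A3}. Hence, in the setting of Theorem~\ref{thm:lower}, the worst-case error of $\hat\gamma_M$ exceeds $r_n$ by a factor of order at least $L_n$ if $\gamma>0$, and at least $L_n^2/(1+\eta_nL_n)$ if $\gamma=0$.
\end{remark}

\begin{remark}
The factor $c_n^*(L_n)$ is a Chebyshev polynomial evaluated at $2D_n/L_n-1$. The degree is $0$ for $\gamma<0$ and $1$ for $\gamma>0$. For $\gamma=0$ the same holds asymptotically with degree $2$, provided that $\eta_nD_n\to0$. If $L_n\asymp\ln k$, then $r_n^*\asymp h_n$ for every $\gamma$. A quantile beyond the sample can then be estimated with the same order of relative accuracy as a single observation.
\end{remark}

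The next theorem is a converse to the condition $\sqrt kz_n\to0$ in \cite[Remark 1]{PIV}. It also covers the critical case $\sqrt kz_n\asymp1$.

\begin{theorem}\label{thm:limit}
Assume \ref{A1} and \ref{A2} with $\gamma_n=\gamma$ and $\sqrt k\beta_n\to0$, and let $z_n\to0$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\sqrt kz_n\to0$.
\item There are estimators $\Theta_n$ and a probability law $G$ on $\RR$ with the following property. If $F_n'$ is $F_n$ or a neighbour with $\gamma_n'=\gamma+O(k^{-1/2})$, if $\bm Y$ is drawn from $F_n'$, and if \ref{A3} holds, then $\sqrt k(\Theta_n-\gamma_n')$ converges in distribution to $G$.
\end{enumerate}
\end{theorem}

\section{Minimax Rates over Hall-Type Classes}\label{sec:hall}

So far $k$ has been given. We now fix a second-order class, so that the choice of $k$ becomes part of the problem.

\subsection{The Class and the Minimax Error}

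Fix $\gamma\in\RR$, $\rho<0$ and $K>1$. In the spirit of \cite{HW,Drees98}, let $\mathcal H_n$ consist of the distributions with
\begin{equation}\label{eq:hall}
U(t)=b+a\int_1^ts^{g-1}e^{\xi(s)}\,\mathrm ds,\qquad t>1,
\end{equation}
where $a,b\in[1/K,K]$, $|g-\gamma|\leq(\ln n)^{-2}$, and $\xi$ is measurable with $|\xi(s)|\leq Ks^\rho$. Such a distribution has extreme value index $g$. The window for $g$ is much wider than any of the errors below.

Let $\mathcal E_n(h)$ be the infimum of all $r$ for which some estimator satisfies $\PP(|\Theta_n(\hat{\bm Y})-g|>r)\leq1/4$ for every distribution in $\mathcal H_n$ and every $\hat{\bm Y}$ with $\max_i|\hat Y_i/Y_i-1|\leq h$.

\subsection{Rates and the Boundary $\gamma=-1/2$}

\begin{theorem}\label{thm:hall}
Let $h_n=n^{-\alpha}$ with $\alpha>0$, and put $\alpha_*=(|\rho|+|\gamma_-|)/(1+2|\rho|)$.
\begin{enumerate}
\item If $\alpha>\alpha_*$, or if $\alpha=\alpha_*$ and $\gamma\neq0$, then $\mathcal E_n(h_n)\asymp\mathcal E_n(0)\asymp n^{-|\rho|/(1+2|\rho|)}$.
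\item If $\alpha<\alpha_*$, then
\begin{align*}
\mathcal E_n(h_n)&\sim\frac2{1-2\alpha-\alpha/|\rho|}\,\frac{h_n}{\ln n}&&\text{for }\gamma>0,\\
\mathcal E_n(h_n)&\sim\frac4{\bigl(\sqrt{1-2\alpha}-\sqrt{\alpha/|\rho|}\bigr)^2}\,\frac{h_n}{\ln n}&&\text{for }\gamma=0,\\
\mathcal E_n(h_n)&\asymp h_n^{|\rho|/(|\rho|+|\gamma|)}&&\text{for }\gamma<0.
\end{align*}
\end{enumerate}
In particular, for every $\rho<0$, $\mathcal E_n(n^{-1/2})\asymp\mathcal E_n(0)$ if and only if $\gamma\geq-1/2$.
\end{theorem}

\begin{remark}
In the elliptical application of \cite{PIV}, the index is estimated from Mahalanobis distances whose relative errors are $O_\PP(n^{-1/2})$. By Theorem~\ref{thm:hall}, an argument that uses only this bound cannot give the error-free rate for $\gamma<-1/2$, whatever the estimator. The theorem does not exclude methods that exploit the structure of those errors.
\end{remark}

\begin{remark}
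We have not determined the exact constant when $\sqrt kz_n\asymp1$, nor in the cases of Theorem~\ref{thm:hall} stated with $\asymp$. Lemma~\ref{lem:2erv} does not cover $\rho=0$.
\end{remark}

\appendix

\section{Proofs of Sections \ref{sec:prelim} and \ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:2erv}]
By \cite[Theorem 2.3.6]{dHF} there are $a_0\sim a$ and $A_0=O(|A|)$ such that, for large $t$ and $te^u$,
\[
\left|\frac{U(te^u)-U(t)}{a_0(t)}-\phi_\gamma(u)-A_0(t)\phi_{\gamma+\rho}(u)\right|\leq|A_0(t)|\max\{e^{\gamma u},e^{(\gamma+2\rho)u}\}.
\]
On $u\geq-1$ we have $\phi_{\gamma+\rho}(u)=\kappa+O(e^{\gamma u})$, with $\kappa=0$ if $\gamma>0$ and $\kappa=1/|\gamma+\rho|$ otherwise. Take $t=n/k$, $a_n=a_0(t)$ and $b_n=U(t)+\kappa a_nA_0(t)$. Then $V_n(u)-y_n(u)=O(a_n|A(t)|e^{\gamma u})$ uniformly in $u\geq-1$. Since $y_n(u\pm\beta)-y_n(u)=a_ne^{\gamma u}\phi_\gamma(\pm\beta)$, the inequalities in \ref{A2} hold with $\beta_n=O(|A(t)|)$. Finally, $a(t)/U(t)\to\gamma_+$ by \cite[Lemma 1.2.9]{dHF}, so $b_n\sim U(t)$ and $\eta_n\to\gamma_+$.
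\end{proof}

From now on we usually drop the subscript $n$, except in $\gamma_n$. All statements are for large $n$, and $C$ denotes constants that do not depend on $n$ or $\ell$.

For $u>0$, the function
\[
m_t(u)=\partial_t\ln\phi_t(u)=\frac u{1-e^{-tu}}-\frac1t,\qquad m_0(u)=\frac u2,
\]
is the mean of the density proportional to $e^{tx}$ on $[0,u]$. It lies in $[0,u]$ and is strictly increasing in $u$. The explicit formula gives
\begin{equation}\label{eq:m}
\begin{aligned}
&0\leq u-m_t(u)\leq1/t&&\text{if }t>0,\\
&m_t(v)-m_t(u)\sim(v-u)/2\ \text{ uniformly in }u\in(0,v)&&\text{if }tv\to0,\\
&m_t(u)\leq1/|t|,\ \text{ and }m_t(u)\to1/|\gamma|\text{ as }u\to\infty&&\text{if }t\to\gamma<0.
\end{aligned}
\end{equation}
We shall use the identity
\begin{equation}\label{eq:ratio}
\frac{\phi_{g'}(u)}{\phi_{g'}(\ell)}=\frac{\phi_g(u)}{\phi_g(\ell)}\exp\int_g^{g'}\bigl(m_t(u)-m_t(\ell)\bigr)\,\mathrm dt .
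\end{equation}
Uniformly in $u\geq-1$, we have $y(u)\sim be^{\gamma_nu}$ if $\gamma>0$, and $y(u)\geq b/2$ if $\gamma\leq0$. As $y'(u)=ae^{\gamma_nu}$, it follows that
\begin{equation}\label{eq:slope}
0<(\ln y)'(u)\leq C\eta\quad\text{for }-1\leq u\leq D+\ln k,\ \text{ and for all }u\geq-1\text{ if }\gamma_n=\gamma .
\end{equation}
In particular, $x_p/y(D)=1+O(\eta\beta)$.

The proof of Theorem~\ref{thm:upper} rests on three lemmas. The first collects properties of $c$ and $c^*$.

\begin{lemma}\label{lem:c}
Let $w=aq_{\gamma_n}(d)/y(D)$. On $[1,D]$, the functions $c$ and $c^*$ are nonincreasing, $c^*\geq1$, and
\[
C^{-1}\ell^{-2}\leq c(\ell)\leq C,\qquad C^{-1}\ell^{-2}w\leq\eta c^*(\ell)\leq Cw .
\]
If $\gamma\geq0$, then $c(\ell)\leq C/\ell$. If $1\leq\ell'\leq\ell\leq D$ and $\ell'\sim\ell$, then $c(\ell')\sim c(\ell)$ and $c^*(\ell')\sim c^*(\ell)$.
\end{lemma}

\begin{proof}
Since $q_t(d)=\phi_t(D)m_t(D)$, we have $w\sim D$ for $\gamma>0$, $w\sim\eta D^2/(2+2\eta D)$ for $\gamma=0$, and $w\sim\eta/\gamma^2$ for $\gamma<0$. This settles $\gamma\neq0$.

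For $\gamma=0$, monotonicity follows from $c(\ell)=4(\ell^{-1}+\sqrt{\ell^{-2}+\eta/\ell})^2$. Also $16\leq\ell^2c(\ell)\leq16(1+\eta\ell)$. As $1+8x(x-1)\geq x^2$ for $x\geq1$,
\begin{equation}\label{eq:cstar}
(1+\eta D)c^*(\ell)\geq\eta D+(D/\ell)^2 .
\end{equation}
The stated inequalities follow. For the last claim, clearly $c(\ell')\sim c(\ell)$, and it remains to see that $c(\ell)D(\ell-\ell')/(1+\eta D)=o(c^*(\ell))$. If $D\geq2\ell$, use $\ell-\ell'=o(D-\ell)$. Otherwise the left-hand side is at most $32(\ell-\ell')/\ell\to0$.
\end{proof}

The second lemma absorbs the sampling error and the bias into the approximation error.

\begin{lemma}\label{lem:order}
Assume \ref{A1}--\ref{A3}, let $\sigma_\ell=\ell e^{\ell/2}/\sqrt k$, and let $\ell_1\to\infty$. With probability tending to one, for all integers $\ell\in[\ell_1,N]$,
\[
\sup_{0\leq u\leq\ell}\left|\ln\frac{\hat y(u)}{y(u)}\right|\leq\eta(\bar z+C\sigma_\ell),\qquad\text{where }\bar z=\frac z{1-h}+C\beta .
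\]
\end{lemma}

\begin{proof}
Enlarge the probability space if necessary. R\'enyi's representation gives $\bm Y_{n-j,n}=V(S_j)$, where $S_j=\sum_{i=j+1}^nE_i/i-\ln(n/k)$ and the $E_i$ are i.i.d.\ standard exponential. Let $j(u)=\lfloor ke^{-u}\rfloor\geq ke^{-u}/2$. For $u\leq\ell$ and $8\leq\ell\leq N$ we have $|\mathbb ES_{j(u)}-u|\leq2/j(u)\leq\sigma_\ell/2$. By Kolmogorov's inequality,
\[
\PP\Bigl(\max_{j\geq j(\ell)}|S_j-\mathbb ES_j|>\sigma_\ell/2\Bigr)\leq\frac4{j(\ell)\sigma_\ell^2}\leq\frac8{\ell^2}.
\]
The sum of these bounds over $\ell\geq\ell_1$ tends to zero. Also $\PP(S_k\geq-k^{-1/4})\to1$. By \ref{A2}, with probability tending to one, $\bm Y_{n-j(u),n}$ lies between $y(u-\sigma_\ell-\beta)$ and $y(u+\sigma_\ell+\beta)$ for all such $\ell$ and all $u\leq\ell$. Since $\sigma_N\to0$, \eqref{eq:slope} and \ref{A3} complete the proof.
\end{proof}

The third lemma is deterministic, and it produces the constants.

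\begin{lemma}\label{lem:fit}
Let $\ell\to\infty$ with $\ell\leq N$, and let $\zeta>0$ satisfy $\zeta D/\ell\to0$. Suppose that $|\ln(\hat y/y)|\leq\eta\zeta$ on $[0,\ell]$. Then the fit at $(s_\ell,\ell)$ is defined, $\hat a_\ell q_{\hat\gamma_\ell}(d)\sim aq_{\gamma_n}(d)$, and
\[
|\hat\gamma_\ell-\gamma_n|\leq(1+o(1))\zeta c(\ell),\qquad
\left|\frac{\hat x_\ell}{y(D)}-1\right|\leq(1+o(1))\eta\zeta c^*(\ell).
\]
\end{lemma}

\begin{proof}
By \ref{A4}, $\ell\leq D$, so $\zeta\to0$. By scale equivariance we may take $a=1$. Write $g=\gamma_n$, $\phi=\phi_g$ and $s=s_\ell$. Then $y=(1+\eta\phi)/\eta$, and $\delta=\hat y-y$ satisfies
\begin{equation}\label{eq:delta}
|\delta(u)|\leq(1+o(1))\zeta(1+\eta\phi(u)),\qquad0\leq u\leq\ell .
\end{equation}
Put $B(u)=(\delta(u)-\delta(0))/\phi(u)$, so that $\hat y(u)-\hat y(0)=\phi(u)(1+B(u))$. By \eqref{eq:delta}, $B(u)\to0$ uniformly for $u$ bounded away from zero. Hence $\tilde a\to1$ and $\tilde\eta\sim\eta$. With $R=\sqrt{1+\eta\ell}$, this gives $s\sim\min\{\phi(\ell),\ell/(1+R)\}$.

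\emph{The index.} Let $\Lambda(t)=\ln(\phi_t(\ell)/\phi_t(s))$, so that $\Lambda'(t)=m_t(\ell)-m_t(s)>0$. Consider $t$ with $|t-g|\leq2\zeta c(\ell)$. If $\gamma=0$, then $tD\to0$ by \ref{A2}, \ref{A4} and Lemma~\ref{lem:c}. Therefore \eqref{eq:m} gives the following asymptotic equivalents, uniformly in $t$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
 & s & \eta+1/\phi(s) & \Lambda'(t)\\\hline
\gamma>0 & \sqrt{\ell/\gamma} & \gamma & \ell\\
\gamma=0 & \ell/(1+R) & R(1+R)/\ell & (\ell-s)/2\sim\ell R/(2+2R)\\
\gamma<0 & 1/|\gamma| & e|\gamma|/(e-1) & 1/((e-1)|\gamma|)
\end{array}
\]
In every row,
\begin{equation}\label{eq:key}
2(\eta+1/\phi(s))/\Lambda'(t)\sim c(\ell).
\end{equation}
Moreover, $B(s)\to0$ and $\phi(\ell)/\phi(s)$ stays away from $1$. So there are no ties, and
\[
\Lambda(\hat\gamma_\ell)-\Lambda(g)=\ln\frac{1+B(\ell)}{1+B(s)}=(1+o(1))(B(\ell)-B(s)).
\]
By \eqref{eq:delta},
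\[
|B(\ell)-B(s)|=\left|\delta(0)\left(\frac1{\phi(s)}-\frac1{\phi(\ell)}\right)-\frac{\delta(s)}{\phi(s)}+\frac{\delta(\ell)}{\phi(\ell)}\right|\leq(2+o(1))\zeta\left(\eta+\frac1{\phi(s)}\right).
\]
Since $\Lambda$ is increasing, \eqref{eq:key} now gives the bound for $\hat\gamma_\ell$. It also gives
\begin{equation}\label{eq:lin}
\hat\gamma_\ell-g=(1+o(1))(B(\ell)-B(s))/\Lambda'(g).
\end{equation}
If $\gamma\geq0$, then $|\hat\gamma_\ell-g|D\to0$. If $\gamma<0$, then $\hat\gamma_\ell\to\gamma$. In both cases $\hat a_\ell=(1+B(\ell))\phi(\ell)/\phi_{\hat\gamma_\ell}(\ell)\to1$ and $q_{\hat\gamma_\ell}(d)\sim q_g(d)$.

\emph{The quantile.} Let $\Delta=\int_g^{\hat\gamma_\ell}(m_t(D)-m_t(\ell))\,\mathrm dt$, which tends to zero. By \eqref{eq:ratio}, $\hat x_\ell=\hat y(0)+\phi(D)(1+B(\ell))e^\Delta$. Thus
\begin{equation}\label{eq:xerr}
\hat x_\ell-y(D)=\delta(0)\left(1-\frac{\phi(D)}{\phi(\ell)}\right)+\delta(\ell)\frac{\phi(D)}{\phi(\ell)}+(1+o(1))\phi(D)\Delta .
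\end{equation}

Let $\gamma>0$. Divide \eqref{eq:xerr} by $y(D)\sim\phi(D)$. The three terms are bounded by $o(\zeta)$, by $(1+o(1))\eta\zeta$, and by $(2+o(1))\eta\zeta(D-\ell+C)/\ell$. Their sum is $(1+o(1))\eta\zeta c^*(\ell)$.

Let $\gamma<0$. Then $\phi(\ell)$ and $\phi(D)$ tend to $1/|\gamma|$, and $\Delta=o(\zeta)$. So \eqref{eq:xerr} is at most $(1+o(1))\zeta$ in absolute value, while $y(D)\sim1/\eta$.

Let $\gamma=0$, and put $\omega=(D-\ell)/(\ell-s)$. Then $\phi(u)\sim u$ on $(0,D]$. By \eqref{eq:m} and \eqref{eq:lin}, $\Delta=(1+o(1))\omega(B(\ell)-B(s))$. Hence \eqref{eq:xerr} equals
\[
\frac{(D-\ell)(D-s)}{s\ell}\,\delta(0)-\frac{D\omega}s\,\delta(s)+\frac{D(1+\omega)}\ell\,\delta(\ell)
+o(\zeta)\left[\eta D+\frac D\ell+D\omega\left(\eta+\frac1s\right)\right].
\]
By \eqref{eq:delta}, the first three terms together are bounded by
\[
(1+o(1))\zeta\bigl[1+\eta D+2D\omega(\eta+1/s)\bigr].
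\]
By \eqref{eq:key}, $2\omega(\eta+1/s)\sim c(\ell)(D-\ell)/2$, so this bound is $(1+o(1))\zeta(1+\eta D)c^*(\ell)$. The fourth term is of smaller order, by \eqref{eq:cstar}. Dividing by $y(D)\sim(1+\eta D)/\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\ell_1\to\infty$ be integers with $\ell_0\leq\ell_1\leq N$ and $\bar zD/\ell_1\to0$. We work on the event of Lemma~\ref{lem:order}. Since $D\sigma_N\to0$, Lemma~\ref{lem:fit} applies with $\zeta=\bar z+C\sigma_\ell$ to every integer $\ell\in[\ell_1,N]$. That lemma concerns arbitrary sequences, so its $o(1)$ terms are uniform in $\ell$ and over the event. As $\sigma_\ell=\tau_\ell/\ell$, Lemma~\ref{lem:c} yields
\begin{equation}\label{eq:levels}
\begin{aligned}
|\hat\gamma_\ell-\gamma_n|&\leq(1+o(1))\bar zc(\ell_1)+o(\tau_\ell),\\
|\hat x_\ell/y(D)-1|&\leq(1+o(1))\eta\bar zc^*(\ell_1)+o(\tau_\ell w).
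\end{aligned}
\end{equation}
The half-length of $J_\ell$ is $(1+o(1))\tau_\ell wy(D)$.

By \eqref{eq:levels}, each $I_\ell$ with $\ell\geq\ell_1$ contains a point within $(1+o(1))\bar zc(\ell_1)$ of $\gamma_n$. After step $\ell_1$, the current value is therefore within $(1+o(1))\bar zc(\ell_1)+2\tau_{\ell_1}$ of $\gamma_n$. Later steps preserve this bound, because the projection of a point onto an interval lies between that point and any point of the interval. The same argument applies to the $J_\ell$. With the lower bounds in Lemma~\ref{lem:c}, we obtain
\begin{equation}\label{eq:oracle}
\max\left\{\frac{|\check\gamma-\gamma_n|}{c(\ell_1)},\ \frac{|\check x_p/y(D)-1|}{\eta c^*(\ell_1)}\right\}\leq(1+o(1))\bar z+C\ell_1^2\tau_{\ell_1}.
\end{equation}

Now let $v\to0$ satisfy $v\geq\bar z$ and $\sqrt kv\to\infty$. Put $L'=\ln(kv^2)$ and $\ell_1=\lfloor L'-\sqrt{L'}\rfloor\leq N$. Since $\ln k=L'+2\ln(1/v)$,
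\begin{equation}\label{eq:small}
v\ln k/L'\to0,
\end{equation}
and so $\bar zD/\ell_1\to0$. Also $\ell_1^2\tau_{\ell_1}\leq(L')^4e^{-\sqrt{L'}/2}v=o(v)$. If $\ell_0\leq\ell_1$, then \eqref{eq:oracle} applies, and its right-hand side is at most $(1+o(1))v$.

For Part 1, take $v=\bar z\sim z$. Then $\ell_0\leq\ell_1\leq L$ and $\ell_1\sim L$. The claim follows from Lemma~\ref{lem:c} and $x_p/y(D)=1+o(h)$.

For Part 2, take $v=\bar z+K_n/\sqrt k$, where $K_n\to\infty$ and $K_n=o(\sqrt k)$. By Lemma~\ref{lem:c} and $x_p/y(D)=1+O(\eta\beta)$, both quantities in Part 2 are at most $Cv$ in absolute value, with probability tending to one. Since $K_n$ may grow arbitrarily slowly, the claim follows.

For Part 3, we may assume $\ell_0\leq N$ and take $\ell_1=\ell_0$. Then $\bar zD\to0$ and $\min_{\ell\geq\ell_0}\sqrt k\tau_\ell\to\infty$. By \eqref{eq:levels}, with probability tending to one, the starting values lie in all the intervals and are never moved.
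\end{proof}

We turn to the lower bounds. Let $H$ denote the Hellinger distance, $H^2=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$, and recall that $\|P^{\otimes n}-Q^{\otimes n}\|\leq\sqrt nH(P,Q)$. Let $\Pi_{t,\sigma}$ be the law of $\sigma\phi_t(E)$, where $E$ is standard exponential. For $t,t'$ in a bounded subset of $[0,\infty)$,
\begin{equation}\label{eq:hell}
H(\Pi_{t,\sigma},\Pi_{t',\sigma'})\leq C\bigl(|t-t'|+|\ln(\sigma/\sigma')|\bigr).
\end{equation}
Indeed, these laws have the common support $(0,\infty)$, and the log-density at $x=\sigma\phi_t(E)$ is $-\ln\sigma-(1+t)E$. For fixed $x$, implicit differentiation gives $|\partial E/\partial\ln\sigma|\leq E$ and $|\partial E/\partial t|\leq E^2/2$. Hence both scores are bounded by $C(1+E^2)$, and the Fisher information is bounded. Integrating the derivative of the root density along a segment gives \eqref{eq:hell}.

\begin{lemma}\label{lem:pair}
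Assume \ref{A1} and \ref{A2} with $\gamma_n=\gamma$, and let $z\to0$ and $\beta=o(z)$. Let $\eps>0$. If $\gamma\geq0$, let $1\leq\ell<\infty$ and $\eps\ell=O(z)$. If $\gamma<0$, let $\ell=\infty$ and $\eps=O(z)$. Put $g=\gamma+\eps$, $u_*=-k^{-1/4}$ and
\[
\bar y(u)=b+a\,\frac{\phi_\gamma(\ell)}{\phi_g(\ell)}\,\phi_g(u).
\]
Suppose that $\ln(y/\bar y)\leq4\theta$ on $[0,\ell)$, where $\limsup\theta/h<1$. Define $F_n'$ through $U_n'(e^un/k)=V^1(u)$, where $U_n'$ is its tail quantile function and
\[
V^1(u)=e^{2\theta}\bar y(u)\ \text{ for }u\geq u_*,\qquad V^1(u)=e^{2\theta}\bar y(u_*)\frac{V(u)}{V(u_*)}\ \text{ for }u<u_* .
\]
Then $a'\sim a$ and $b'\sim b$, and there are monotone errors of level $h$ for $F_n$ and $F_n'$ with
\[
\|P_n-P_n'\|\leq
\begin{cases}
C\eps\sqrt k\,e^{-\ell/2},&\gamma>0,\\
C\eps\ell\sqrt k\,e^{-\ell/2},&\gamma=0,\\
0,&\gamma<0.
\end{cases}
\]
\end{lemma}

\begin{proof}
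By \eqref{eq:m}, $\ln(\phi_g(\ell)/\phi_\gamma(\ell))=O(z)$, and $\theta\to0$. So $a'\sim a$ and $b'\sim b$. On $[u_*,0]$ we also get $\ln(\bar y/y)=O(\eta z|u_*|)=o(h)$. By \eqref{eq:ratio}, $\bar y\leq y$ on $[0,\ell)$.

Let $V^0=y$ on $[u_*,\infty)$ and $V^0=y(u_*)V/V(u_*)$ below $u_*$. By \ref{A2} and \eqref{eq:slope}, $\sup|\ln(V^0/V)|\leq C\eta\beta=o(h)$. The preceding bounds give $|\ln(V^1/V^0)|\leq2\theta+o(h)$ for all $u\leq\ell$. Define
\[
W^0=W^1=\sqrt{V^0V^1}\ \text{ for }u\leq\ell,\qquad W^0=e^\theta V^0,\quad W^1=e^{-\theta}V^1\ \text{ for }u>\ell .
\]
For finite $\ell$ the pieces match at $\ell$, because $\bar y(\ell)=y(\ell)$. Thus both functions are nondecreasing. Both $|\ln(W^0/V)|$ and $|\ln(W^1/V^1)|$ are at most $\theta+o(h)$, so $W^0$ and $W^1$ define monotone errors of level $h$.

If $\gamma<0$, then $W^0=W^1$. Otherwise, the observations differ only on $\{T_i>\ell\}$, which has probability $ke^{-\ell}/n$. Given this event, $\hat Y_i-W^0(\ell)$ has law $\Pi_{\gamma,\sigma}$ in one model and $\Pi_{g,\sigma'}$ in the other, where
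\[
\ln\frac{\sigma'}\sigma=\ln\frac{e^{g\ell}\phi_\gamma(\ell)}{e^{\gamma\ell}\phi_g(\ell)}=\int_\gamma^g(\ell-m_t(\ell))\,\mathrm dt .
\]
This lies in $[0,\eps/\gamma]$ if $\gamma>0$, and in $[0,\eps\ell]$ if $\gamma=0$. Finally, $\|P_n-P_n'\|\leq\sqrt{ke^{-\ell}}\,H(\Pi_{\gamma,\sigma},\Pi_{g,\sigma'})$, and \eqref{eq:hell} applies.
\end{proof}

For $u>0$, identity \eqref{eq:ratio} gives
\begin{equation}\label{eq:bar}
\frac{\bar y(u)}{y(u)}-1=\frac{\eta\phi_\gamma(u)}{1+\eta\phi_\gamma(u)}\bigl(e^{\Delta(u)}-1\bigr),\qquad\Delta(u)=\int_\gamma^g(m_t(u)-m_t(\ell))\,\mathrm dt .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use Lemma~\ref{lem:pair} with $\eps=2\lambda r_n$, and with $\ell=L$ if $\gamma\geq0$. Lemma~\ref{lem:c} gives the required bound on $\eps$. For $\gamma\geq0$, \eqref{eq:small} with $v=z$ gives $\eps\ln k\to0$ and $\eps D\to0$. We claim that
\begin{equation}\label{eq:claim}
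\sup_{[0,\ell)}\ln\frac y{\bar y}\leq(4+o(1))\lambda h,\qquad
\ln\frac{\bar y(D)}{y(D)}=(2+o(1))\lambda h\,(c^*(L)-1)+o(h).
\end{equation}

If $\gamma>0$, then $|\Delta|\leq\eps L\sim4\lambda h$ on $(0,L]$, and $\Delta(D)=\eps(D-L+O(1))$. So \eqref{eq:claim} follows from \eqref{eq:bar}.

If $\gamma=0$, then \eqref{eq:m} and \eqref{eq:bar} give, uniformly on $[0,D]$,
\[
\ln\frac{\bar y(u)}{y(u)}=(1+o(1))\lambda hc(L)\frac{u(u-L)}{1+\eta u}.
\]
For $0<u<L$, the Cauchy--Schwarz inequality yields
\[
\frac{L(1+\eta u)}{u(L-u)}=\frac1u+\frac{1+\eta L}{L-u}\geq\frac{(1+\sqrt{1+\eta L})^2}L=\frac{Lc(L)}4,
\]
and \eqref{eq:claim} follows.

If $\gamma<0$, then $\bar y\geq b$ on $[0,\infty)$ and
\[
0\leq y(u)-\bar y(u)=\frac{a(e^{gu}-e^{\gamma u})}{|\gamma|}\leq\frac{a\eps ue^{gu}}{|\gamma|}\leq\frac{a\eps}{e|g\gamma|}\sim4\lambda hb .
\]
At $u=D$ the difference is $o(hb)$, since $De^{gD}\to0$. This proves \eqref{eq:claim}.

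We may therefore take $\theta\sim\lambda h$. Then $F_n'$ is a neighbour. Since $x_p/y(D)=1+o(h)$,
\[
\ln(x_p'/x_p)=2\theta+\ln(\bar y(D)/y(D))+o(h)\sim2\lambda r_n^* .
\]
Here $r_n^*\to0$, because $r_n^*=O(h+\eps D)$ for $\gamma\geq0$ and $r_n^*=h$ for $\gamma<0$. As $\sqrt ke^{-L/2}=1/z$, the distance $\|P_n-P_n'\|$ is $O(1/L)$ for $\gamma>0$, $O(1/L+\eta)$ for $\gamma=0$, and zero for $\gamma<0$. Thus it tends to zero.

In each of the two inequalities of the theorem, the complements of the two events are disjoint for large $n$. Hence the sum of the probabilities is at least $1-\|P_n-P_n'\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Assume (i), and take the Pickands-type estimator
\[
\Theta_n=\ln\frac{\hat y(2)-\hat y(1)}{\hat y(1)-\hat y(0)}.
\]
In the notation of Lemma~\ref{lem:order}, $(\hat y(u)-b')/a'=\phi_{\gamma_n'}(S_{j(u)})+o_\PP(k^{-1/2})$ for $u=0,1,2$. The law of the vector $\sqrt k(S_{j(u)}-u)_{u=0,1,2}$ does not depend on the model, and it is asymptotically normal by Lyapunov's theorem. A Taylor expansion shows that $\sqrt k(\Theta_n-\gamma_n')$ has a normal limit that depends only on $\gamma$.

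Conversely, assume that (ii) holds and (i) fails. Passing to a subsequence, we have $\sqrt kz\geq z_0>0$, and hence $\beta=o(z)$. Let $G^x$ denote $G$ shifted by $x$. Use Lemma~\ref{lem:pair} with $\eps=x/\sqrt k$ and $\theta=h/2$, where $x>0$ and $\ell$ are fixed. Whenever the lemma applies, $\sqrt k(\Theta_n-\gamma)$ converges to $G$ under $P_n$ and to $G^x$ under $P_n'$. Total variation is lower semicontinuous under weak convergence, so $\|G-G^x\|\leq\liminf\|P_n-P_n'\|$.

If $\gamma<0$, then \eqref{eq:bar} gives $\ln(y/\bar y)\leq C\eta\eps$, and the lemma applies for small $x$. We get $G=G^x$, which is impossible.

If $\gamma\geq0$, then \eqref{eq:bar} gives $\ln(y/\bar y)\leq C\eta\eps\ell^2$ on $[0,\ell]$. So the lemma applies with $x=x_0/\ell^2$, where $x_0\in(0,1)$ does not depend on $\ell$. Hence $\|G-G^x\|\leq Cx\ell e^{-\ell/2}$. With $j=\lceil\ell/x\rceil$, the triangle inequality and shift invariance give
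\[
\|G-G^{jx}\|\leq Cjx\ell e^{-\ell/2}\leq2C\ell^2e^{-\ell/2}.
\]
As $\ell\to\infty$, the right-hand side tends to zero. The left-hand side tends to one, since $jx\geq\ell$. This is a contradiction.
\end{proof}

\section{Proofs of Section \ref{sec:hall}}

\begin{proof}[Proof of Theorem~\ref{thm:hall}]
We specify $k$ through $t=n/k$. In all choices below, $k\to\infty$ and $\ln t\asymp\ln n$. Take any sequence $F_n\in\mathcal H_n$, and put $a_n=at^g$. By \eqref{eq:hall},
\[
V_n(u)=U_n(t)+a_n\phi_g(u)+a_n\int_0^ue^{gx}\bigl(e^{\xi(te^x)}-1\bigr)\,\mathrm dx .
\]
The integrand is $O(t^\rho e^{(g+\rho)x})$ for $x\geq-1$. If $\gamma>0$, the integral is $O(t^\rho e^{gu})$. If $\gamma\leq0$, it is a constant of order $t^\rho$ plus $O(t^\rho e^{gu})$. As in Lemma~\ref{lem:2erv}, \ref{A2} holds with $\beta_n=O(t^\rho)$ and $b_n\sim U_n(t)$. Since $t^{g-\gamma}\to1$, \eqref{eq:hall} gives
\[
\eta_n^{-1}\to1/\gamma\quad(\gamma>0),\qquad\eta_n^{-1}\sim\ln t\quad(\gamma=0),\qquad\eta_n^{-1}\asymp t^{|\gamma|}\quad(\gamma<0).
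\]

\emph{Upper bounds.} A bound on all relative errors passes to the order statistics. Theorem~\ref{thm:upper}, used with $\ell_0=1$, holds along arbitrary sequences of distributions and errors, so its conclusions are uniform over the class.

In Part 1, take $t\sim n^{1/(1+2|\rho|)}$. Then $k^{-1/2}+z_n+\beta_n=O(t^\rho)$, and Part 2 of Theorem~\ref{thm:upper} applies.

In Part 2 with $\gamma<0$, take $t\asymp h_n^{-1/(|\rho|+|\gamma|)}$. Then $z_n\asymp t^\rho$, and $kz_n^2\asymp nt^{-1-2|\rho|}\to\infty$ because $\alpha<\alpha_*$. The same result gives the bound $O(t^\rho)$.

In Part 2 with $\gamma\geq0$, take $t^\rho\sim h_n/\ln n$. Then $\beta_n=o(z_n)$ and
\begin{equation}\label{eq:logs}
\ln t\sim\frac\alpha{|\rho|}\ln n,\qquad L_n\sim\left(1-2\alpha-\frac\alpha{|\rho|}\right)\ln n .
\end{equation}
For $\gamma>0$ we have $r_n\sim2h_n/L_n$. For $\gamma=0$ we have $r_n=4h_n\bigl(\sqrt{\eta_n^{-1}+L_n}-\sqrt{\eta_n^{-1}}\bigr)^{-2}$. Part 1 of Theorem~\ref{thm:upper} now gives the stated constants.

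\emph{Lower bounds in Part 2.} Let $F$ be given by \eqref{eq:hall} with $a=b=1$, $g=\gamma$ and $\xi=0$. Then $V_n=y_n$ on its whole domain. Let $F_n'$ be the neighbour constructed in the proof of Theorem~\ref{thm:lower}, where $\eps=O(z_n)$. Its function $V^1$ is continuous, and its derivative is $e^{O(z_n)}t^\gamma e^{(\gamma+\eps)u}$ for $u>u_*$ and $e^{O(z_n)}t^\gamma e^{\gamma u}$ for $u<u_*$. Both factors $e^{O(z_n)}$ are constant in $u$.

In the choices below, $z_n$ is polynomially small. So $F_n'$ has the form \eqref{eq:hall} with $g=\gamma+\eps$, $a\to1$, $b\to1$, and
\[
\xi(te^u)=0\ \text{ for }u>u_*,\qquad|\xi(te^u)|\leq Cz_n(1+|u|)\ \text{ for }u<u_* .
\]
Since $1+|u|\leq Ce^{\rho u}$ for $u\leq0$, we have $F_n'\in\mathcal H_n$ as soon as $z_n/t^\rho$ is below a constant that depends only on $\gamma$, $\rho$ and $K$.

For $\gamma\geq0$, this holds with $t^\rho\sim h_n(\ln n)^2$. Then \eqref{eq:logs} remains valid, so $r_n$ has the same asymptotics as before. For $\gamma<0$, it holds with $t\sim\kappa h_n^{-1/(|\rho|+|\gamma|)}$ for a small $\kappa>0$, and then $r_n\asymp t^\rho$. In both cases Theorem~\ref{thm:lower} gives $\liminf\mathcal E_n(h_n)/r_n\geq1$.

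\emph{Lower bound in Part 1.} The error-free rate is classical \cite{HW,Drees98}, and we verify it for our class. Take the same $F$, $t\sim n^{1/(1+2|\rho|)}$ and $g=\gamma+\kappa/\sqrt k$. On $u>0$, replace $y_n(u)$ by $b_n+a_n\phi_g(u)$ if $\gamma\geq0$, and by $y_n(gu/\gamma)$ if $\gamma<0$. The new distribution has $\xi(te^u)=0$ for $u>0$ and $|\xi(te^u)|\leq C\kappa t^\rho(1+|u|)$ for $u<0$. It therefore belongs to $\mathcal H_n$ for small $\kappa$.

The two distributions differ only on an event of probability $k/n$. Apply \eqref{eq:hell} to the excesses if $\gamma\geq0$, and to $E$ and $gE/\gamma$ if $\gamma<0$. This shows that the laws of the two samples are within $C\kappa$ in total variation, which is less than $1/2$ for small $\kappa$. Hence $\mathcal E_n(h_n)\geq\mathcal E_n(0)\geq\kappa/(2\sqrt k)$.

Finally, $\alpha_*\leq1/2$ if and only if $\gamma\geq-1/2$, with equality only at $\gamma=-1/2$. For $\gamma<-1/2$, the rate $n^{-|\rho|/(2|\rho|+2|\gamma|)}$ is slower than $n^{-|\rho|/(1+2|\rho|)}$. This proves the last assertion.
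\end{proof}

\end{document}
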